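\documentclass[12pt,a4paper]{article}
\usepackage[margin=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\title{Non-monotone learning coefficients of Non-negative Matrix Factorization and the inconsistency of Bayesian rank selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\KL}{KL}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\maketitle

\begin{abstract}
The inner dimension $H$ of a non-negative matrix factorization (NMF) is often chosen by the marginal likelihood, with the non-negative rank $H_0$ of the true $M\times N$ matrix as the target.
We prove that this procedure estimates a different quantity.
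Suppose that the true matrix has many rows, drawn from a density on a proper subspace.
Then, for priors bounded above and below, the posterior of $H$ concentrates on the \emph{restricted} non-negative rank, and no gamma prior selects a smaller value.
For an explicit family of rank three, $H=N$ is selected although $H_0\le 2\log_2N+1$.
The cause is that the real log canonical threshold (RLCT) is not monotone in $H$. At every aspect ratio other than one, it can follow any prescribed pattern of rises and falls.
Among matrices with a positive factorization of inner dimension $h$, the largest selected dimension is $\tau^{h+O(\log h)}$, where $\tau$ is the golden ratio.
Redundant components can reduce the Bayesian generalization error by a factor of order $H_0$.
Finally, when $H_0$ equals the ordinary rank $r$ and $3\le r<\min\{M,N\}$, selection is consistent at every positive matrix if and only if $\min\{M,N\}>r^2$.
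\end{abstract}

\section{Introduction}

Non-negative matrix factorization (NMF) explains a data matrix as a sum of $H$ non-negative matrices of rank one~\cite{Paatero,Lee}.
The terms are interpreted as parts, topics or sources, so their number is itself an object of inference.
The least $H$ that reproduces a matrix exactly is its non-negative rank $H_0$~\cite{Cohen}.
Bayesian NMF~\cite{Cemgil} offers a standard way to estimate it: compute the marginal likelihood for each $H$ and take the largest.

Since NMF is a singular model, the penalty that the marginal likelihood places on $H$ is not a parameter count.
It is $\lambda(H)\log n$, where $n$ is the sample size and $\lambda(H)$ is the real log canonical threshold (RLCT), or learning coefficient~\cite{Watanabe}.
Among the models that contain the truth, the one with the least RLCT is selected.
For factorization without sign constraints, the RLCT is known and never decreases with $H$~\cite{Aoyagi}.
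For NMF, upper bounds have been obtained in~\cite{HW1,HW2,Hayashi} and most recently by Hayashi, Maeda and Esaki~\cite{HME}.
All of these bounds increase with $H$, and one of their purposes is model selection with $H_0$ as the true value.

Whether the marginal likelihood does select $H_0$ is not settled by upper bounds.
In this study, we show that in general it does not, and we determine what it selects for matrices with many rows.
Our starting point is the observation in~\cite{HME} that the local RLCT at a factorization $UV$ depends on the ranks of $U$ and $V$ separately.
Under non-negativity, a factorization with few terms may be forced to have a factor of high rank.
Each unit of $\rank V$ adds about $M/2$ to the RLCT, while each additional term adds about $N/2$.
A longer factorization can therefore be the cheaper one.

Section~\ref{sec_frame} fixes the statistical setting.
The results are stated in Section~\ref{sec_main} and proved in Section~\ref{sec_proof}.
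Section~\ref{sec_discuss} determines how large the error can be and when consistency does hold, and Section~\ref{sec_conc} concludes.

\section{Bayesian inference framework}\label{sec_frame}

We call a matrix \emph{positive} if all its entries are positive, and a factorization positive if both factors are.
The data are $n$ independent $M\times N$ matrices with a positive mean $W_0$.
Their entries are independent, and are either all Poisson or all normal with variance one.
Model $H$ has the same form, with mean $UV$ and parameter set
\[
(U,V)\in\Theta_H=[0,\kappa]^{M\times H}\times[0,\kappa]^{H\times N}.
\]
We assume that $\kappa^2$ exceeds every entry of $W_0$, and we scale our examples accordingly.
In any non-negative factorization of a matrix $W$, each non-zero term can be rescaled so that the entries of both its factors are at most $(\max_{ij}W_{ij})^{1/2}$.
In particular, every positive factorization of $W_0$ can be moved into the interior of $\Theta_H$.

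We consider two classes of priors.
A \emph{flat-type prior} has a density that lies between two positive constants on $\Theta_H$.
A \emph{gamma prior} makes all entries independent, with densities on $[0,\kappa]$ proportional to
\[
u^{\phi_U-1}e^{-\theta_Uu}\quad\text{for }U,\qquad v^{\phi_V-1}e^{-\theta_Vv}\quad\text{for }V.
\]
The hyperparameters $\phi_U,\phi_V>0$ and $\theta_U,\theta_V\ge0$ may depend on $H$.

Let $Z_n(H)$ be the marginal likelihood and $F_n(H)=-\log Z_n(H)$ the free energy.
The candidates $H=1,\dots,H_{\max}$, where $H_{\max}\ge H_0$, receive fixed positive prior probabilities.
Selection is \emph{consistent} at $W_0$ if the posterior probability of $H=H_0$ tends to one in probability as $n\to\infty$.

Let $\Vol_H(\epsilon)$ be the prior probability that $\|UV-W_0\|\le\epsilon$ in the Frobenius norm.
We use the description of the RLCT by volumes~\cite[Chapter~7]{Watanabe}:
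\[
2\lambda(H)=\lim_{\epsilon\to0}\frac{\log\Vol_H(\epsilon)}{\log\epsilon}.
\]
For $H<H_0$, the volume vanishes for small $\epsilon$, and we set $\lambda(H)=\infty$.
Throughout, $c$ and $C$ are positive constants that may change from line to line.

The log likelihood ratio of a mean $W$ against $W_0$ is at most $O_p(1)-cn\|W-W_0\|^2$, uniformly on bounded sets.
It is at least $-O_p(1)$ uniformly on $\|W-W_0\|\le n^{-1/2}$.
(For Poisson data, the upper bound follows from $x\log(x/w)-x+w\ge(x-w)^2/(2\max\{x,w\})$, applied to the sample mean.)
Let $S_n$ be the empirical entropy. Integrating over the prior gives
\begin{equation}\label{eq_free}
\begin{aligned}
\Vol_H(\epsilon)\le C\epsilon^{\alpha}\text{ for small }\epsilon
&\ \Longrightarrow\ F_n(H)\ge nS_n+\tfrac\alpha2\log n-O_p(1),\\
\Vol_H(\epsilon)\ge c\epsilon^{\alpha}\text{ for small }\epsilon
&\ \Longrightarrow\ F_n(H)\le nS_n+\tfrac\alpha2\log n+O_p(1).
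\end{aligned}
\end{equation}
Hence the posterior of $H$ concentrates on the minimizers of $\lambda$.
Under the usual hypotheses of singular learning theory, the expected generalization error of model $H\ge H_0$ is $\lambda(H)/n+o(1/n)$~\cite{Watanabe}.

\section{Main Theorem}\label{sec_main}

We write $r=\rank W_0$ and denote the rows of $V$ by $v_1,\dots,v_H$.

\begin{defi}[Rank profile]
For a non-negative matrix $W\ne0$, let $b_H(W)$ be the least value of $\rank V$ over the non-negative factorizations $W=UV$ of inner dimension $H$.
Put $b_H(W)=\infty$ if there is none.
The restricted non-negative rank is
\[
R(W)=\min\{H:\ b_H(W)=\rank W\}.
\]
For a set $\mathcal C\subset\R_{\ge0}^N$ with linear span $L$, let $R(\mathcal C)$ be the least number of vectors in $L\cap\R_{\ge0}^N$ that generate a cone containing $\mathcal C$.
\end{defi}

The restricted non-negative rank is due to Gillis and Glineur~\cite{GG}, who use the transposed convention.
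The number $R(\mathcal C)$ is finite because $L\cap\R_{\ge0}^N$ is polyhedral, and it equals $R(W)$ when $\mathcal C$ is the set of rows of $W$.
We always have $r\le H_0\le R(W_0)$.

\begin{thm}[Main Theorem]\label{thm_main}
Let $L\subset\R^N$ be a subspace of dimension $r<N$.
Let $\mu$ be a probability distribution on the positive vectors of $L$, with a Lebesgue density on $L$ and compact support $\mathcal C\subset[0,\kappa^2)^N$.
Put $R=R(\mathcal C)$.
Draw $w_1,w_2,\dots$ independently from $\mu$, and let $W_0$ have rows $w_1,\dots,w_M$.
There is a constant $\beta>0$, depending only on $\mu$, with the following properties.
\begin{enumerate}
\item Almost surely, for all sufficiently large $M$, we have $R(W_0)=R$, and simultaneously for all flat-type priors and all gamma priors,
\[
2\lambda(R)\le Mr+R(N-r),\qquad 2\lambda(H)\ge M(r+\beta)-1\quad(H<R).
\]
\item Almost surely, for all sufficiently large $M$ and flat-type priors, $2\lambda(R)=Mr+R(N-r)$, and $R$ is the unique minimizer of $\lambda$.
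\item Fix gamma priors. Here $\kappa=\infty$ is allowed if the rates $\theta_U,\theta_V$ are positive. As $M$ and $n$ tend to infinity at arbitrary relative speeds,
\[
\mathbb P\Bigl(F_n(H)-F_n(R)\ge\tfrac{\beta}{20}M\log n\ \text{ for all }H<R\Bigr)\to1.
\]
The probability is over both $W_0$ and the data.
\end{enumerate}
\end{thm}

Thus, if $H_{\max}\ge R$, every model with $H_0\le H<R$ is rejected although it contains the true distribution.
The gap can be exponential.

\begin{cor}[Exponential overestimation]\label{cor_edm}
Let $N=2^m$ with $m\ge3$, let $H_{\max}\ge N$, and let
\[
(W_0)_{ij}=a_i(x_i-j)^2+s_i,
\]
where the $(a_i,x_i,s_i)$ are independent and uniform on $[1,2]\times[1,N]\times[0,1]$.
Then $H_0\le2\log_2N+1$.
However, almost surely for all large $M$, as $n\to\infty$ the posterior concentrates on $H=N$ for flat-type priors, and on $H\ge N$ for every choice of gamma priors.
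\end{cor}

The phenomenon does not need a very tall matrix.

\begin{thm}[Arbitrary rises and falls]\label{thm_curve}
Let $0=d_0\le d_1\le\dots\le d_J$ be integers, where $J\ge1$.
Put $D=J+d_J$, $H_0=4D$ and $r=3D+J$, and let $N\ge4D$ and $M\ge N+D$.
There is a non-empty open subset of the manifold of $M\times N$ matrices of rank $r$ on which the following hold.
The non-negative rank is $H_0$, it is attained by a positive factorization, and for flat-type priors
\begin{equation}\label{eq_curve}
2\lambda(H_0+j)=M(H_0-d_j)+(N-H_0+d_j)(r+j+d_j)\qquad(0\le j\le J).
\end{equation}
Consequently, fix $\rho>1$ and a sequence of $J$ signs.
For all large $N$ and $M=\lceil\rho N\rceil$, there are matrices whose differences $\lambda(H_0+j)-\lambda(H_0+j-1)$, $1\le j\le J$, have these signs.
\end{thm}

The case $\rho<1$ follows by transposition.

We now relate these results to earlier work.
The closest study is~\cite{HME}.
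For $H=H_0$, it computes the local RLCT at a positive factorization from the ranks of the factors, and shows that this value can exceed the unconstrained one.
Lemma~\ref{lem_vol} below is a one-sided form of that computation, for any $H$.
For $H>H_0$, the bounds in~\cite{HW1,HW2,Hayashi,HME} are obtained by adding zero terms to a minimal factorization.
Our results come from factorizations that are not of this form, together with lower bounds that cover all of $\Theta_H$.

That $R(W)$ can exceed the non-negative rank is known~\cite{GG}.
Corollary~\ref{cor_edm} builds on the distance matrices studied there and by Hrube\v s~\cite{Hrubes}.
What is new is the statistical role of $R(W)$ and of the profile $b_H$.

Other known failures of Bayesian estimation of a number of components involve infinite mixture priors~\cite{MH} or a misspecified likelihood~\cite{CCB}.
In parts 1 and 2 of the Main Theorem, the candidate models are finitely many, finite-dimensional, and correctly specified for $H\ge H_0$.
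The consistency theorem for the singular BIC~\cite{Drton} assumes that Bayes complexity increases with the model at generic true distributions.
It is not contradicted here, because matrices with $r<H_0$ have prior probability zero.
They are, however, precisely the matrices for which the non-negative rank carries more information than the rank.

\section{Proof of the Main Theorem}\label{sec_proof}

We first recall the result for unconstrained factorization. For integers $p,q,k\ge0$, put
\[
A(p,q,k)=\min\{pt+(q-t)(k-t):\ t\in\mathbb Z,\ 0\le t\le\min\{q,k\}\}.
\]
This function is non-decreasing in $k$, and it equals $qk$ if $p\ge q+k$.

\begin{thm}[Aoyagi and Watanabe~\cite{Aoyagi}]\label{thm_aw}
Let $(X,Y)$ range over a bounded neighborhood of the origin in $\R^{p\times k}\times\R^{k\times q}$, where $p,q,k\ge1$.
The RLCT of $\|XY\|^2$ is $A(p,q,k)/2$.
In particular, the set $\|XY\|\le\epsilon$ has volume $O(\epsilon^\alpha)$ for every $\alpha<A(p,q,k)$.
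\end{thm}

Minimizing over $t$ gives the usual case-by-case formula.
If $pqk=0$, then $A=0$ and the volume bound is trivial.
We also put
\begin{align*}
\Lambda(H,b)&=Mb+(N-b)(H+r-b),\\
\underline\Lambda(H)&=r(M+N-r)+A(M-r,N-r,H-r).
\end{align*}

We next state the lemmas.

\begin{lem}\label{lem_vol}
\begin{enumerate}
\item[(a)] If $W_0$ has a positive factorization of inner dimension $H$ with $\rank V=b$, then $\Vol_H(\epsilon)\ge c\epsilon^{\Lambda(H,b)}$ for small $\epsilon$, for every flat-type or gamma prior.
\item[(b)] Let $H\ge H_0$ and $r\le b\le b_H(W_0)$. For a flat-type prior,
\[
2\lambda(H)\ge Mb+r(N-b)+A(M-r,N-b,H-b).
\]
The right side equals $\underline\Lambda(H)$ if $b=r$, and it equals $\Lambda(H,b)$ if $M-N\ge H-r$.
\end{enumerate}
\end{lem}

The next two lemmas use the setting of the Main Theorem.
We write $y=(y_1,\dots,y_H)$ for a row of $U$, and $\nu$ for its law under a gamma prior.

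\begin{lem}\label{lem_gap}
There are $\delta>0$ and $z_1,\dots,z_m\in\mathcal C$ such that, for every $H<R$ and every non-negative $H\times N$ matrix $V$, some index $s=s(V)$ has the following properties.
\begin{enumerate}
\item[(a)] If $y\ge0$ and $\|yV-z_s\|\le2\delta$, then $\dist(y_kv_k,L)\ge\delta$ for some $k$.
\item[(b)] For every $\epsilon>0$,
\[
\nu\{y:\ \|yV-z_s\|\le2\delta,\ \dist(yV,L)\le\epsilon\}\le C\epsilon,
\]
where $C$ may depend on $\nu$ but not on $V$ or $\epsilon$.
\end{enumerate}
\end{lem}

Let $P_w$ be the law of the $n$ observations of one row with mean $w$. Put
\[
Q_0=\int P_w\,d\mu(w),\qquad Q_V=\int P_{yV}\,d\nu(y).
\]

\begin{lem}\label{lem_kl}
Fix a gamma prior for $H=R$.
For large $n$, there are sets $\mathcal V_n$ of $R\times N$ matrices, of prior probability at least $n^{-C}$, such that
$\sup_{V\in\mathcal V_n}\KL(Q_0\|Q_V)=o(\log n)$.
\end{lem}

The last two lemmas construct matrices with a given profile.

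\begin{lem}\label{lem_perturb}
Let $B\ne0$ be a non-negative matrix of rank $r$, with at most $M$ rows and at most $N$ columns.
There is a non-empty open subset of the manifold of $M\times N$ matrices of rank $r$ on which $b_H(W)=b_H(B)$ for all $H$, and every finite $b_H(W)$ is attained by a positive factorization.
\end{lem}

\begin{lem}\label{lem_profile}
In the notation of Theorem~\ref{thm_curve}, there is a non-negative $(4D+J)\times4D$ matrix $B$ of rank $3D+J$ and non-negative rank $4D$ such that $b_{4D+j}(B)=4D-d_j$ for $0\le j\le J$.
\end{lem}

Parts 1 and 2 of the Main Theorem follow from Lemmas~\ref{lem_vol} and~\ref{lem_gap}, and part 3 from Lemmas~\ref{lem_gap} and~\ref{lem_kl}.
Theorem~\ref{thm_curve} follows from Lemmas~\ref{lem_vol}, \ref{lem_perturb} and~\ref{lem_profile}.

\begin{proof}[\bf Proof of Lemma~\ref{lem_vol}]
Let $U^*V^*=W_0$ and $r\le b\le\rank V^*$.
Choose $r$ independent columns of $W_0$.
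The corresponding columns of $V^*$ are independent, and we extend them to $b$ independent columns.
After reordering the columns and the terms, the leading $b\times b$ block of $V^*$ is invertible, and
$W_0=[\,W_1\ \ W_1T_0\,]$ for some $T_0$, where $W_1$ is $M\times b$ of rank $r$.

Partition $U=[\,U_1\ U_2\,]$ and $V=(V_{ij})_{i,j=1,2}$ accordingly, and put
\[
\Xi=U_1V_{11}+U_2V_{21}-W_1,\qquad T=V_{11}^{-1}V_{12}-T_0,\qquad Y=V_{22}-V_{21}V_{11}^{-1}V_{12}.
\]
Then $(\Xi,T,Y,U_2,V_{11},V_{21})$ are analytic coordinates near $(U^*,V^*)$, and
\[
UV-W_0=\bigl[\,\Xi\ \ \ \Xi(T+T_0)+W_1T+U_2Y\,\bigr].
\]
Hence, near $(U^*,V^*)$, the norm $\|UV-W_0\|$ is comparable to $\|\Xi\|+\|W_1T+U_2Y\|$.

(a) Take $(U^*,V^*)$ in the interior of $\Theta_H$, with $\rank V^*=b$.
At this point $\Xi=0$, $Y=0$ and $W_1T=0$, and the prior density is bounded below nearby.
The map $T\mapsto W_1T$ has rank $r(N-b)$.
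So the conditions $\|\Xi\|,\|Y\|,\|W_1T\|\le c\epsilon$ define a set of volume at least a constant times $\epsilon$ to the power
\[
Mb+(H-b)(N-b)+r(N-b)=\Lambda(H,b).
\]

(b) Every zero in $\Theta_H$ has $\rank V^*\ge b$.
By compactness, it suffices to bound the Lebesgue volume near one zero, and we may drop the sign constraints.
The condition on $\Xi$ contributes $O(\epsilon^{Mb})$.
For fixed $U_2$ and $Y$, the admissible $T$ have volume $O(\epsilon^{r(N-b)})$.
They exist only if $\|\Pi U_2Y\|\le C\epsilon$, where $\Pi$ is an $(M-r)\times M$ matrix of full rank with $\Pi W_1=0$.
Theorem~\ref{thm_aw}, applied to $X=\Pi U_2$ and $Y$, gives the inequality.
Finally, $M-N\ge H-r$ implies $M-r\ge(N-b)+(H-b)$, so the last term is then $(N-b)(H-b)$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem_gap}]
(a) Take a dense sequence $z_1,z_2,\dots$ in $\mathcal C$.
Suppose that, for every $m$, the assertion fails for $z_1,\dots,z_m$ and $\delta=1/m$.
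Then there are a matrix $V^{(m)}\ge0$ with fewer than $R$ rows and vectors $y^{(m,s)}\ge0$ such that
\[
\|y^{(m,s)}V^{(m)}-z_s\|\le2/m,\qquad \dist\bigl(y^{(m,s)}_kv_k^{(m)},L\bigr)<1/m
\]
for all $s\le m$ and all $k$.
We may rescale each row of $V^{(m)}$ to have sum one; a zero row is replaced by any such row, with coefficient zero.
For each $s$, the vectors $y^{(m,s)}$ are then bounded.

Along a diagonal subsequence, the number of rows is constant and all these quantities converge.
In the limit, $z_s=\sum_ky_k^{(s)}v_k$ for every $s$, and every term lies in $L$.
So each $v_k$ that has a non-zero coefficient for some $s$ lies in $L\cap\R^N_{\ge0}$.
These vectors are fewer than $R$, and their cone is closed and contains every $z_s$.
It therefore contains $\mathcal C$, contrary to the definition of $R$.

(b) The density $g$ of one coordinate under $\nu$ satisfies $G:=\sup_{t>0}tg(t)<\infty$.
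Fix $k$ with $d=\dist(v_k,L)>0$, and fix all coordinates other than $y_k$.
The condition $\dist(yV,L)\le\epsilon$ confines $y_k$ to an interval of length at most $2\epsilon/d$.
Where $y_kd\ge\delta$, we have $g(y_k)\le Gd/\delta$.
So the two conditions together have probability at most $2G\epsilon/\delta$.
By (a), summing over $k$ proves the claim.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem_kl}]
We use the following consequence of the chain rule and the data processing inequality:
\begin{equation}\label{eq_chain}
\KL\Bigl(\int K_a\,d\xi(a)\,\Big\|\int K'_a\,d\xi'(a)\Bigr)\le\KL(\xi\|\xi')+\int\KL(K_a\|K'_a)\,d\xi(a).
\end{equation}
Let $\sigma^2<\kappa^2$ be the largest coordinate that occurs in $\mathcal C$.
Let the $R$ rows of $V^*$ lie in $L\cap\R^N_{\ge0}$ and generate a cone containing $\mathcal C$.
Scale each row to have largest entry $\sigma$.
Then $y\ge0$ and $yV^*\in\mathcal C$ imply $y\in[0,\sigma]^R$.

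Put $\mathcal V_n=\{V:\ V^*\le V\le V^*+1/n\}$, entrywise.
Every interval $[t,t+1/n]$ with $0\le t\le\sigma$ has gamma probability at least $n^{-C}$, which gives the bound on the prior probability.
If $w\le w'\le w+C/n$ entrywise, then $\KL(P_w\|P_{w'})$ is bounded. Indeed, it is at most $n\sum_j(w'_j-w_j)$ for Poisson data, and it equals $n\|w'-w\|^2/2$ for normal data.
Hence
\begin{equation}\label{eq_near}
\KL(P_{yV^*}\|P_{y'V})\le C\qquad\text{if }y\in[0,\sigma]^R,\quad y\le y'\le y+1/n,\quad V\in\mathcal V_n.
\end{equation}
Apply \eqref{eq_chain} with $\xi'=\nu$, and with $\xi$ equal to $\nu$ conditioned on this box of $y'$. We obtain
\begin{equation}\label{eq_crude}
\KL(P_w\|Q_V)\le C\log n\qquad(w\in\mathcal C,\ V\in\mathcal V_n).
\end{equation}

Let $\mu_*$ be the law of $yV^*$ under $\nu$.
Lebesgue-almost every point of $\mathcal C$ is interior to the cone of $V^*$, relative to $L$, and so equals $yV^*$ for some positive $y$.
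By Fubini's theorem, every subset of $\mathcal C$ of positive Lebesgue measure has positive $\mu_*$-measure.
Thus $\mu\ll\mu_*$.

By conditioning on a sublevel set of $d\mu/d\mu_*$, we can write $\mu=(1-\eta)\mu_1+\eta\mu_2$.
Here $\eta$ is as small as we wish, $\mu_1$ and $\mu_2$ are probability measures on $\mathcal C$, and $d\mu_1/d\mu_*$ is bounded by some constant $K$.
The measure $d\xi(y)=(d\mu_1/d\mu_*)(yV^*)\,d\nu(y)$ is mapped to $\mu_1$ by $y\mapsto yV^*$, and $\KL(\xi\|\nu)\le\log K$.
By \eqref{eq_chain} and \eqref{eq_near}, we have $\KL(\int P_w\,d\mu_1\|Q_V)\le\log K+C$.
Convexity and \eqref{eq_crude} now give
\[
\KL(Q_0\|Q_V)\le\log K+C+\eta\,C\log n,
\]
where $C$ does not depend on $\eta$. This proves the lemma.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem_perturb}]
Adding zero rows and columns does not change $b_H$, so we may take $B$ to be $M\times N$.
The set $\{W\ge0:\ b_H(W)\le b\}$ is closed near $B$, because factorizations can be rescaled to be bounded and the condition $\rank V\le b$ is closed.
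Hence every non-negative $W$ of rank $r$ near $B$ satisfies $b_H(W)\ge b_H(B)$ for the finitely many $H\le R(B)$.
For larger $H$ the same inequality holds, since $b_H(B)=r$.

Consider the matrices $W=PBQ$, where $P$ and $Q$ range over the positive matrices in small open neighborhoods of the identity.
They form an open subset of the manifold of matrices of rank $r$, because $\mathrm{GL}(M)\times\mathrm{GL}(N)$ acts transitively on it.
Take a factorization $B=UV$ that attains $b_H(B)$.
By deleting zero terms and splitting a non-zero one, we may assume that $U$ has no zero column and $V$ has no zero row.
Then $W=(PU)(VQ)$ is a positive factorization, and $\rank(VQ)=b_H(B)$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem_profile}]
We use the classical matrix (see~\cite{Cohen})
\[
S=\begin{bmatrix}1&1&0&0\\0&1&1&0\\0&0&1&1\\1&0&0&1\end{bmatrix}.
\]
Its row space is the kernel of $\ell(x)=x_1-x_2+x_3-x_4$.
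Its non-negative rank is four, since it has eight positive entries and a positive submatrix contains at most two.

For $1\le a\le D$, let $j(a)$ be the least $j$ with $a\le j+d_j$.
Let $G$ be a $J\times D$ matrix whose column $a$ is positive in the first $j(a)$ rows and zero below, and whose positive entries are algebraically independent.
The columns $j+d_j$, $1\le j\le J$, form a triangular matrix, so $\rank G=J$.
For a set $\mathcal T$ of columns, we claim that
\begin{equation}\label{eq_nullity}
\rank G_{\mathcal T}\le j\quad\Longrightarrow\quad|\mathcal T|-\rank G_{\mathcal T}\le d_j.
\end{equation}
By algebraic independence and K\H onig's theorem, the positive entries of $G_{\mathcal T}$ are covered by a set $\mathcal I$ of rows and a set $\mathcal T\setminus\mathcal S$ of columns, with $|\mathcal I|+|\mathcal T\setminus\mathcal S|=\rank G_{\mathcal T}$.
Let $i=\max_{a\in\mathcal S}j(a)$, or $i=0$ if $\mathcal S$ is empty.
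Then $i\le|\mathcal I|\le j$ and $|\mathcal S|\le i+d_i$.
So $|\mathcal T|-\rank G_{\mathcal T}=|\mathcal S|-|\mathcal I|\le d_i\le d_j$, which is \eqref{eq_nullity}.

Now define
\[
B=\begin{bmatrix}I_D\otimes S\\ G\otimes(1,0,0,0)\end{bmatrix}.
\]
Since $\ell(1,0,0,0)=1$, its rank is $3D+J$.

\emph{Lower bound.}
Let $B=UV$ be a non-negative factorization.
Say that term $k$ belongs to block $a$ if $v_k\ne0$ and $U_{ik}>0$ for one of the four rows $i$ of the $a$-th copy of $S$.
Then $v_k$ is supported on the four columns of that copy, so a term belongs to at most one block.
The terms of each block factorize $S$, so each block has at least four terms.
Hence the inner dimension is $4D+j$ with $j\ge0$, and at most $j$ terms belong to no block.
Assume $j\le J$.

The vectors $v_k$ of a block span either $\ker\ell$ or all of $\R^4$.
Let $\mathcal T$ be the set of blocks of the first kind, and let $\pi:\R^{4D}\to\R^{\mathcal T}$ apply $\ell$ to each of these blocks.
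The $v_k$ that belong to blocks span exactly $\ker\pi$.
So the image under $\pi$ of the row space of $V$ has dimension at most $j$.
This image contains the rows of $G_{\mathcal T}$.
Therefore $\rank G_{\mathcal T}\le j$, and \eqref{eq_nullity} gives
\[
\rank V\ge4D-|\mathcal T|+\rank G_{\mathcal T}\ge4D-d_j.
\]

\emph{Upper bound.}
As rows of $V$, take the rows of $S$ in the first $j+d_j$ blocks, the unit vectors in the other blocks, and the first $j$ rows of $G\otimes(1,0,0,0)$.
The remaining rows of $G$ vanish on the first $j+d_j$ columns.
So these $4D+j$ vectors generate every row of $B$ with non-negative coefficients.
Their rank is at most $4D-(j+d_j)+j=4D-d_j$.
\end{proof}

We now prove the results of Section~\ref{sec_main}.

\begin{proof}[\bf Proof of the Main Theorem]
Take $z_1,\dots,z_m$ and $\delta$ from Lemma~\ref{lem_gap}, and put
\[
\beta=\tfrac13\min_s\mu\{w:\ \|w-z_s\|\le\delta/2\}.
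\]
This is positive because each $z_s$ lies in the support of $\mu$.

\emph{Part 1.}
Almost surely, $W_0$ has row space $L$ for $M\ge r$.
Let $V^*$ be as in the proof of Lemma~\ref{lem_kl}.
Almost surely every $w_i$ is interior to its cone, so $W_0=U^*V^*$ with $U^*$ positive.
Let $E$ be the $R\times R$ matrix all of whose rows equal the first row of $U^*$.
Every row of $EV^*$ is the positive vector $w_1$.
So for small $\eta>0$,
\[
W_0=\bigl(U^*(I+\eta E)^{-1}\bigr)\bigl((I+\eta E)V^*\bigr)
\]
is a positive factorization whose second factor has rank $r$.
Lemma~\ref{lem_vol}(a) gives $2\lambda(R)\le\Lambda(R,r)=Mr+R(N-r)$.

Let $\mathcal W_M\subset\mathcal C^M$ be the set of matrices that have, for every $s$, at least $\beta M$ rows within distance $\delta$ of $z_s$.
By the strong law of large numbers, almost surely $W_0\in\mathcal W_M$ for all large $M$.
By Lemma~\ref{lem_gap}(a), every factorization of such a matrix with $H<R$ has a row $v_k\notin L$.
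Thus $R(W_0)=R$.

Fix $M$, an inner dimension $H<R$, and a gamma prior.
Write $\Vol_H(\epsilon;W)$ for the volume when the true matrix is $W$.
Suppose that $\|UV-W\|\le\epsilon\le\delta$ for some $W\in\mathcal W_M$.
Then at least $\beta M$ rows of $U$ lie in the set of Lemma~\ref{lem_gap}(b).
The rows of $U$ are independent of each other and of $V$, so for small $\epsilon$ this event has prior probability at most $2^M(C\epsilon)^{\beta M}$.
For each $(U,V)$, the matrices $W\in L^M$ within distance $\epsilon$ of $UV$ have Lebesgue measure $O(\epsilon^{Mr})$.
Fubini's theorem gives
\[
\int_{\mathcal W_M}\Vol_H(\epsilon;W)\,dW=O\bigl(\epsilon^{M(r+\beta)}\bigr).
\]
Put $\alpha=M(r+\beta)-1$.
Then $\sum_{l\ge1}2^{l\alpha}\Vol_H(2^{-l};W)$ is integrable over $\mathcal W_M$, and hence finite almost everywhere.
So $\Vol_H(\epsilon;W)=O(\epsilon^\alpha)$ outside a Lebesgue null set.

Take the union of these null sets over $M$, over $H<R$, and over the countably many priors with $\phi_U=\phi_V\in\{1,\frac12,\frac13,\dots\}$ and $\theta_U=\theta_V=0$.
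Since $\mu$ has a density, $W_0$ almost surely avoids them for every $M$.
On $\Theta_H$, every flat-type or gamma density is at most a constant times one of these countably many densities.
This proves part 1.

\emph{Part 2.}
By part 1, $\lambda(H)>\lambda(R)$ for all $H<R$ once $M$ is large.
If also $M-N\ge R+1-r$, then Lemma~\ref{lem_vol}(b) gives $2\lambda(R)=\Lambda(R,r)$.
For every $H>R$, it gives
\[
2\lambda(H)\ge\underline\Lambda(H)\ge\underline\Lambda(R+1)=\Lambda(R,r)+N-r>2\lambda(R).
\]

\emph{Part 3.}
We combine a test with a prior mass bound, in the manner of Schwartz~\cite{Schwartz}.
The law of the data is $\mathbb P=Q_0^{\otimes M}$; let $Z^*$ be its density.
The marginal likelihood $Z_n(H)$ is the density of $\mathbb P_H$, the mixture of $Q_V^{\otimes M}$ over the prior of $V$.

Put $\epsilon=n^{-1/4}$.
For one row with sample mean $\bar x$, let $\mathcal A_s$ be the event that
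\[
\|\bar x-z_s\|\le\delta\qquad\text{and}\qquad\dist(\bar x,L)\le\epsilon.
\]
Let $\mathcal E$ be the event that every $\mathcal A_s$ occurs for at least $\beta M$ rows.
Under $P_w$, we have $\mathbb E\|\bar x-w\|^2\le C(1+\|w\|)/n$.
By Chebyshev's inequality, $Q_0(\mathcal A_s)\ge2\beta$ for large $n$.
Hence $\mathbb P(\mathcal E)\to1$ as $M,n\to\infty$.

The same inequality gives
\[
\sup_{w\ge0}P_w\bigl(\mathcal A_s,\ \|\bar x-w\|>\epsilon\bigr)\le C\epsilon^2.
\]
For bounded $w$ this is immediate, and for large $w$ the event $\mathcal A_s$ forces $\|\bar x-w\|\ge\|w\|/2$.
On the other hand, if $\mathcal A_s$ occurs and $\|\bar x-yV\|\le\epsilon\le\delta$, then $\|yV-z_s\|\le2\delta$ and $\dist(yV,L)\le2\epsilon$.
So for $H<R$, Lemma~\ref{lem_gap}(b) yields $Q_V(\mathcal A_{s(V)})\le C\epsilon$ uniformly in $V$.
Therefore
\[
\mathbb P_H(\mathcal E)\le2^M(C\epsilon)^{\beta M}\le n^{-\beta M/5}
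\]
once $n$ exceeds a constant that does not depend on $M$.
It follows that
\begin{equation}\label{eq_test}
\mathbb P\bigl(\mathcal E,\ Z_n(H)\ge n^{-\beta M/10}Z^*\bigr)\le n^{\beta M/10}\,\mathbb P_H(\mathcal E)\to0.
\end{equation}

For $H=R$, apply \eqref{eq_chain} to the prior of $V$ conditioned on $\mathcal V_n$. Lemma~\ref{lem_kl} gives
\[
\KL(\mathbb P\|\mathbb P_R)\le C\log n+M\,o(\log n)=o(M\log n).
\]
The negative part of $\log(Z^*/Z_n(R))$ has expectation at most $\mathbb E[Z_n(R)/Z^*]\le1$.
So Markov's inequality, applied to the positive part, shows that $Z_n(R)\ge n^{-\beta M/20}Z^*$ with probability tending to one.
Together with \eqref{eq_test}, this proves part 3.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor_edm}]
Let $L$ be the space of polynomials of degree at most two, evaluated at $j=1,\dots,N$.
The rows have a density on $L$, and they are almost surely positive.

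The bound on $H_0$ is the folding argument of~\cite{Hrubes}. For any real $t$,
\[
(x-y)^2=(|x-t|-|y-t|)^2+4(x-t)_+(y-t)_-+4(x-t)_-(y-t)_+.
\]
Suppose that $y$ ranges over an arithmetic progression of length $2^l$ with midpoint $t$.
Then $|y-t|$ ranges over one of length $2^{l-1}$.
After $m$ applications, $(x-j)^2$ is a sum of $2m$ products of a non-negative function of $x$ and a non-negative function of $j$, plus a non-negative function of $x$ alone.
The last term absorbs $s_i$, so $H_0\le2m+1$.

Next we show that $R=N$, as in~\cite{GG}.
The three-dimensional cone $L\cap\R^N_{\ge0}$ has at most $N$ facets, and hence at most $N$ extreme rays. So $R\le N$.
Conversely, $\mathcal C$ contains the vectors $((i-j)^2)_j$ for $i=1,\dots,N$.
The generators used for the $i$-th vector all vanish at $j=i$, and they have no other common zero.
So either one of them vanishes only at $i$, or at least two of them vanish at $i$.
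A non-zero element of $L$ has at most two zeros.
Let each generator spread weight one evenly over its zeros in $\{1,\dots,N\}$.
Then every $i$ receives weight at least one, so $R\ge N$.
The Main Theorem and \eqref{eq_free} complete the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm_curve}]
Apply Lemma~\ref{lem_perturb} to the matrix of Lemma~\ref{lem_profile}.
For $H=H_0+j$, we have $H-r\le D\le M-N$.
So the two bounds of Lemma~\ref{lem_vol} agree, and $2\lambda(H)=\Lambda(H,H_0-d_j)$. This is \eqref{eq_curve}.
If $N\to\infty$ and $M/N\to\rho$, then
\[
\frac2N\{\lambda(H_0+j)-\lambda(H_0+j-1)\}\to1-(\rho-1)(d_j-d_{j-1}).
\]
Choose $d_j=d_{j-1}$ for a rise, and $d_j-d_{j-1}>1/(\rho-1)$ for a fall.
\end{proof}

\section{Discussion}\label{sec_discuss}

All priors in this section are of flat type.
With $p=M-r$, $q=N-r$ and $k=H-r$, we will use the identity
\begin{equation}\label{eq_reduced}
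\Lambda(H,r+t)=r(M+N-r)+pt+(q-t)(k-t).
\end{equation}

\subsection{Tightness of the overestimation}

Let $H_*(W_0)$ be the least minimizer of $\lambda$ over all $H\ge1$.
Let $\Psi(h)$ be the supremum of $H_*(W_0)$ over the matrices of all sizes that have a positive factorization of inner dimension $h$.
Let $f(h)$ be the largest number of vertices of a polytope with at most $h$ facets.

\begin{thm}\label{thm_golden}
For $h\ge3$, we have $f(h)/h^2\le\Psi(h)\le2f(h)$. Consequently,
\[
\Psi(h)=\tau^{\,h+O(\log h)},\qquad\tau=\frac{1+\sqrt5}{2}.
\]
\end{thm}

The upper bound uses a version, for positive factorizations, of a construction in~\cite{GG}.

\begin{lem}\label{lem_restrict}
If $W_0$ has a positive factorization of inner dimension $h$, then it has one of inner dimension $f(h)$ with $\rank V=r$.
\end{lem}

\begin{proof}[\bf Proof of Lemma~\ref{lem_restrict}]
Let $W_0=U_0V_0$ be the given factorization, and let $L$ be the row space of $W_0$.
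The polytope $\{y\ge0:\ \sum_ky_k=1,\ yV_0\in L\}$ has at most $h$ facets.
Let $Y$ be the matrix whose rows are its vertices.
The normalized rows of $U_0$ are positive, so they lie in the relative interior of the polytope.
Hence $U_0=U'Y$ with $U'$ positive.
The matrix $YV_0$ is positive and has its rows in $L$.
Splitting terms brings the inner dimension of $U'(YV_0)$ up to $f(h)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm_golden}]
\emph{Upper bound.}
By transposition, assume $M\ge N$.
Put $f=f(h)$ and $H=2f$.
The quadratic in \eqref{eq_reduced} has its vertex at $t=(k+q-p)/2\le k/2$, which is an integer or a half-integer.
So the minimum that defines $A(p,q,k)$ is attained at an integer $t\le\min\{q,f\}$.

Take $W_0=U'V'$ from Lemma~\ref{lem_restrict}.
Choose a small $f\times N$ matrix $Y$ of rank $t$ whose row space meets that of $W_0$ only in zero. Then
\[
W_0=\bigl[\,\tfrac12U'\ \ \tfrac12U'\,\bigr]\begin{bmatrix}V'+Y\\V'-Y\end{bmatrix}
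\]
is a positive factorization whose second factor has rank $r+t$.
By Lemma~\ref{lem_vol}, for all $H'\ge H$,
\[
2\lambda(H)\le\underline\Lambda(H)\le\underline\Lambda(H')\le2\lambda(H').
\]
Thus $H_*$ exists and is at most $2f$.

\emph{Lower bound.}
Take a full-dimensional polytope in $\R^d$ with at most $h$ facets and $f(h)$ vertices. Since $f(h)\ge3$, we have $d\ge2$.
Every vertex lies on at least two facets, so some two facets share at least $f(h)/h^2$ vertices.
Their outer normals $a_1,a_2$ are independent.
Choose $\theta$ with $a_1\cdot\theta>0>a_2\cdot\theta$.

At each shared vertex, the interior of the normal cone is convex and meets both sides of $\theta^\perp$. So it meets $\theta^\perp$.
Hence the shared vertices project along $\theta$ to distinct vertices of the image polytope $\mathcal P$.

Let $B$ be the slack matrix of $\mathcal P$, with rows indexed by vertices and columns by facets.
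By Yannakakis' theorem~\cite{Yannakakis}, if a polytope of positive dimension is a projection of one with at most $h$ facets, then its slack matrix has non-negative rank at most $h$.
The non-negative vectors in the row space of $B$ form a cone over $\mathcal P$, whose extreme rays are spanned by the rows of $B$.
So $R(B)$ is the number of vertices of $\mathcal P$.

Take $W_0$ from Lemma~\ref{lem_perturb}, with $N$ fixed and $M$ large.
Lemma~\ref{lem_vol} gives $2\lambda(H)\ge M(r+1)$ for $H<R(B)$, while $2\lambda(R(B))\le Mr+R(B)(N-r)$.
Hence $H_*\ge R(B)\ge f(h)/h^2$.

\emph{The size of $f(h)$.}
By McMullen's upper bound theorem~\cite{McMullen}, for $2\le d<h$ the largest number of vertices of a $d$-polytope with $h$ facets is
\[
\binom{h-m}{m}+\binom{h-m-1}{m-1}\quad(d=2m),\qquad 2\binom{h-m-1}{m}\quad(d=2m+1).
\]
The sum $\sum_m\binom{h-m}{m}$ is a Fibonacci number, of order $\tau^h$.
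Therefore $c\tau^h/h\le f(h)\le C\tau^h$.
\end{proof}

The oversized model is selected because it predicts better. The next result gives the order of the largest possible gain.

\begin{prop}\label{prop_gain}
If $W_0$ has a positive factorization of inner dimension $H_0$, then $\lambda(H_0)/\lambda(H)\le H_0/r$ for all $H\ge H_0$.
There are such matrices with $r=3$ and $H_0$ arbitrarily large for which $\lambda(H_0)/\lambda(H_*)\ge H_0/54$.
\end{prop}

\begin{proof}[\bf Proof of Proposition~\ref{prop_gain}]
Lemma~\ref{lem_vol} and \eqref{eq_reduced} give
\[
2\lambda(H_0)\le r(M+N-r)+\max\{p,q\}(H_0-r)\le H_0(M+N-r),
\]
and also $2\lambda(H)\ge r(M+N-r)$. This proves the first claim.

For the second, take the $2^m\times2^m$ matrix $B=((i-j)^2)$ with $m\ge2$.
It has rank three and $H_0\le2m+1\le3m$.
Put $b=b_{H_0}(B)$, and take a factorization that attains it.
We count zero patterns, following Goemans~\cite{Goemans}.
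By Carath\'eodory's theorem, each row of $B$ is a positive combination of at most $b$ rows of $V$.
Different rows of $B$ have different zero patterns, so they use different subsets. Hence
\[
2^m\le\sum_{i\le b}\binom{3m}{i}\le(3em/b)^b.
\]
The last expression increases with $b$ for $b\le3m$, and $18e<2^6$.
So $H_0\ge b>m/6\ge H_0/18$.
Take $W_0$ from Lemma~\ref{lem_perturb}, with $N$ fixed.
Lemma~\ref{lem_vol} gives $2\lambda(H_0)\ge Mb$ and $2\lambda(H_*)\le3M+R(B)(N-3)$.
The claim follows for large $M$.
\end{proof}

\subsection{Cases in which selection is consistent}

\begin{prop}\label{prop_cons}
Suppose that $W_0$ has a positive factorization of inner dimension $H_0$.
Selection is consistent at $W_0$ in each of the following cases:
\begin{enumerate}
\item $M=N>r+(H_0-r+1)^2/4$;
\item $H_0\le4$ and $\min\{M,N\}>H_0$.
\end{enumerate}
\end{prop}

\begin{proof}[\bf Proof of Proposition~\ref{prop_cons}]
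Put $k=H_0-r$. It suffices to show that $2\lambda(H_0)<\underline\Lambda(H_0+1)$.

In case 1, we have $pt+(p-t)(k-t)\le pk$ for $0\le t\le k$, while
\[
A(p,p,k+1)\ge p(k+1)-(k+1)^2/4>pk.
\]
The claim follows from Lemma~\ref{lem_vol}(a) and \eqref{eq_reduced}.

In case 2, assume $p\ge q$.
Since $f(h)=h$ for $h\le4$, Lemma~\ref{lem_restrict} gives $2\lambda(H_0)\le r(M+N-r)+qk$.
The two ranks agree when $r\le2$~\cite{Cohen}, so $k\le1$.
If $k=0$, then $A(p,q,1)=q>0$.
If $k=1$, then $q\ge2$ and $A(p,q,2)=\min\{2q,\,p+q-1,\,2p\}>q$.
\end{proof}

Case 1 shows that the aspect ratio $\rho=1$ must be excluded from Theorem~\ref{thm_curve}.
Case 2 is sharp.
The $6\times5$ slack matrix of a triangular prism has $r=4$ and $R=6$, and hence $H_0=5$, $b_5=5$ and $b_6=4$.
Lemmas~\ref{lem_vol} and~\ref{lem_perturb} then give an open set of $9\times6$ matrices of rank four on which
\[
\lambda(5)=\frac{49}{2}>\frac{48}{2}=\lambda(6).
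\]

\subsection{The case $H_0=r$ and the conjecture in previous work}

For positive true factors, Hayashi and Watanabe~\cite{HW2} conjectured that the RLCT equals the unconstrained value whenever $H_0=r$.
This was proved in~\cite{HME} for $H=r$.
However, when $r\ge2$ a positive factorization is never unique up to scaling and permutation, so identifiable factors must contain zeros.
We now assume only that the product $W_0$ is positive.
Then the conjectured equality can fail, and so can consistency.

\begin{thm}\label{thm_threshold}
Let $3\le r<\min\{M,N\}$ and $H_{\max}>r$.
Selection is consistent at every positive $M\times N$ matrix with $H_0=\rank W_0=r$ if and only if $\min\{M,N\}>r^2$.
For all $M,N>r$, there is such a matrix whose factorization of inner dimension $r$ is unique up to scaling and permutation, and for which
\[
2\lambda(r)=r(M+N-1),\qquad 2\lambda(r+1)=r(M+N-1)+\min\{M,N\}-r^2.
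\]
\end{thm}

Let $(U,V)$ be a non-negative pair of inner dimension $r$ whose product has rank $r$.
Let $\mathcal Z$ be a set of positions at which the pair vanishes.
We say that $(U,V)$ is \emph{locked by $\mathcal Z$} if the following hold.
\begin{itemize}
\item[(L1)] Every non-negative factorization of $UV$ of inner dimension $r$ is obtained from $(U,V)$ by scaling and permuting the terms.
\item[(L2)] If an $r\times r$ matrix $E$ has zero diagonal and $(UE,-EV)$ is non-negative on $\mathcal Z$, then $E=0$.
\end{itemize}
Condition (L2) is the infinitesimal rigidity of Krone and Kubjas~\cite{KK}, applied to a chosen set of zeros.

\begin{lem}\label{lem_lock}
If $(U,V)$ is locked by $\mathcal Z$, then so is every sufficiently close non-negative pair that vanishes on $\mathcal Z$.
Moreover, for $W_0=UV$, we have $\Vol_r(\epsilon)\le C\epsilon^{r(M+N-1)}$.
\end{lem}

\begin{proof}[\bf Proof of Lemma~\ref{lem_lock}]
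Consider non-negative pairs $(U',V')$ and $(U'',V'')$ such that the first vanishes on $\mathcal Z$, and $U'$ and $U''$ have the same column sums.
We claim that, if both are close to $(U,V)$, then
\begin{equation}\label{eq_error}
\|(U'',V'')-(U',V')\|\le C\|U''V''-U'V'\|.
\end{equation}
Otherwise, the normalized differences have a limit $(\dot U,\dot V)\ne0$ with $\dot UV+U\dot V=0$.
This limit is non-negative on $\mathcal Z$, and the column sums of $\dot U$ are zero.
Since $U$ and $V$ have rank $r$, we have $(\dot U,\dot V)=(UE,-EV)$ for some $E$.
The diagonal of $E$ does not affect the entries in $\mathcal Z$, so (L2) shows that $E$ is diagonal.
The column sums then force $E=0$, a contradiction.

Now take any sequence of non-negative pairs whose products tend to $UV$.
Eventually the products have rank $r$, so no term is zero.
When the columns of the first factors are scaled to have sum one, the sequence is bounded.
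By (L1), after scaling and permutation, a subsequence tends to $(U,V)$.

Suppose that (L1) fails along a sequence $(U',V')\to(U,V)$ of pairs vanishing on $\mathcal Z$.
Apply the preceding paragraph to the competing factorizations, and scale their column sums to match those of $U'$.
Then \eqref{eq_error} shows that they coincide with $(U',V')$, a contradiction.
Condition (L2) persists by compactness of the unit sphere of matrices $E$.
This proves the first claim.

For the second, consider the points of $\Theta_r$ whose product is close to $W_0$.
Their column sums are bounded above, and they are bounded below because $W_0$ has rank $r$.
So the scalings used above stay in a compact set.
The same subsequence argument, with $(U',V')=(U,V)$ in \eqref{eq_error}, shows that the set $\|U''V''-W_0\|\le\epsilon$ lies within distance $C\epsilon$ of a compact part of the orbit of $(U,V)$ under scaling and permutation.
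This orbit is a smooth manifold of dimension $r$ in a space of dimension $r(M+N)$, which gives the bound.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm_threshold}]
Assume $M\ge N$.
For any $W_0$ with $H_0=r$, the zero set in $\Theta_r$ contains an $r$-dimensional manifold of rescalings of one factorization.
Its $\epsilon$-neighborhood in the cube $\Theta_r$ has volume at least $c\epsilon^{r(M+N-1)}$.
With Lemma~\ref{lem_vol}(b), we obtain
\begin{equation}\label{eq_general}
2\lambda(r)\le r(M+N-1),\qquad 2\lambda(H)\ge\underline\Lambda(r+1)=r(M+N-1)+N-r^2\quad(H>r).
\end{equation}
This proves consistency when $N>r^2$.

We now construct the example.
Let $U_\eta$ be the $(r+1)\times r$ matrix with rows
\[
e_1+\eta e_r,\quad\dots,\quad e_{r-1}+\eta e_r,\quad e_r,\quad e_1+\dots+e_{r-1},
\]
and let $V_\eta=U_\eta^\top$.
Let $\mathcal Z$ be the set of zeros of this pair for $\eta>0$.
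For $i,l<r$, write $\alpha_i=E_{ir}$ and $\gamma_l=E_{rl}$.
The inequalities in (L2) are
\begin{equation}\label{eq_rigid}
-\eta\gamma_l\le E_{il}\le-\eta\alpha_i\ \ (i\ne l),\qquad
\alpha_i\le0\le\gamma_l,\qquad
\sum_l\gamma_l\le0\le\sum_i\alpha_i.
\end{equation}
They force $E=0$.
At $\eta=0$, the product has leading block $I_r$.
The only non-negative $r\times r$ factors of $I_r$ are scaled permutation matrices, so (L1) holds as well.
By Lemma~\ref{lem_lock}, we can fix $\eta>0$ such that $(U_\eta,V_\eta)$ is locked by $\mathcal Z$.

Remove from $\mathcal Z$ position $(r,1)$ of $U$ and position $(2,r)$ of $V$.
This removes $\gamma_1\ge0$ and $\alpha_2\le0$ from \eqref{eq_rigid}.
The remaining inequalities give $\alpha_i\le\gamma_l$ for $i\ne l$, and
\[
\sum_{i\ne l}(\gamma_l-\alpha_i)=(r-2)\Bigl(\sum_l\gamma_l-\sum_i\alpha_i\Bigr)\le0.
\]
So $\alpha_i=\gamma_l$ whenever $i\ne l$.
For $i\ne2$ we get $0\ge\alpha_i=\gamma_2\ge0$, and then $\gamma_l=\alpha_1=0$ for $l\ne1$.
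The two sums now give $0\le\alpha_2=\gamma_1\le0$.
Thus $E=0$, and the pair is locked by the smaller set.

By Lemma~\ref{lem_lock}, the pair stays locked when the two removed entries are made slightly positive.
Now every row of $U$ and every column of $V$ is supported on $\{i,r\}$ for some $i<r$, or on $\{1,\dots,r-1\}$.
Any two of these sets meet, so $UV$ is positive.

Repeat the last row of $U$ and the last column of $V$ to obtain an $M\times N$ product $W_0$.
The enlarged pair is still locked, because the original factors have rank $r$ and so determine the repeated rows and columns.
Hence $\Vol_r(\epsilon)\le C\epsilon^{r(M+N-1)}$.

On the other hand, $W_0=PW_1$, where $W_1$ consists of the first $r+1$ rows of $W_0$ and $P$ has a single $1$ in each row and zeros elsewhere.
For a positive matrix $G$ close to $I_{r+1}$, the factorization $W_0=(PG)(G^{-1}W_1)$ is positive, and its second factor has rank $r$.
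By Lemma~\ref{lem_vol}(a),
\[
\Vol_{r+1}(\epsilon)\ge c\,\epsilon^{r(M+N-1)+N-r^2}.
\]
Together with \eqref{eq_general}, these bounds give the two stated values of $\lambda$.
If $N\le r^2$, then \eqref{eq_free} yields $F_n(r+1)\le F_n(r)+O_p(1)$.
So the posterior probability of $H=r$ does not tend to one.
\end{proof}

\section{Conclusion}\label{sec_conc}

We showed that the RLCT of NMF can decrease as the inner dimension grows, so that the marginal likelihood is not a consistent criterion for the non-negative rank.
For matrices with many rows and flat-type priors, it selects the restricted non-negative rank, and we determined the exponential rate of the worst overestimation.
The selected model has the smaller generalization error, so prediction and the recovery of $H_0$ call for different criteria.

For gamma priors, we proved only that the selected dimension is at least the restricted non-negative rank.
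Its exact value for small shape parameters remains open, as does the sample size at which the overestimation becomes visible.

\end{document}
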